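\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\spn}{span}

\title{Subspace minimization conjugate gradient methods without line search:\\ finite termination in every dimension and the choice of $\rho_k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subspace minimization conjugate gradient (SMCG) method minimizes a quadratic model over the plane spanned by the current gradient and the last step. One entry of the model, $\rho_k\approx g_k^TB_kg_k$, is not determined by the secant equation. There has been no theory of how to choose it, and finite termination without line search has been known only in dimension two. We give a closed formula for $\rho_k$ that uses four inner products and one constant $c$. With this formula and unit steps, the SMCG method minimizes every strictly convex quadratic in $n$ variables in at most $n+1$ steps. If $c$ bounds the Hessian from above, the $k$th iterate lies between the $(k-1)$st and the $k$th iterate of the linear conjugate gradient method. Every $c<0$ also gives termination, so no knowledge of the problem is needed. The reason is that this memoryless recurrence reproduces the full-memory symmetric rank-one method. Conversely, every dimension-independent rule that terminates in $n+1$ unit steps obeys the same equations, even if it may use the whole history. For a spectrum that fills an interval, and with the best upper bound $c$, the formula is asymptotic to $\frac{3\kappa+5}{2\kappa+6}\|y_{k-1}\|^2\|g_k\|^2/s_{k-1}^Ty_{k-1}$, where $\kappa$ is the condition number. As $\kappa\to\infty$ this is the estimate BBCG3 of Dai and Kou, including its factor $3/2$. For general functions, a restarted version converges globally, and locally with $(n+1)$-step order $3/2$ using unit steps only.
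\end{abstract}

\section{Introduction}

Consider the problem
\[
\min_{x\in\R^n} f(x),
\]
where $f$ is smooth with gradient $g$. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Conjugate gradient (CG) methods \cite{HS,HZ,DK13} take $x_{k+1}=x_k+\alpha_kd_k$, where $d_k$ combines $-g_k$ with the previous direction. They terminate finitely on strictly convex quadratics, but this depends on exact line searches, which cost at least one extra evaluation per iteration.

Yuan and Stoer \cite{YS} proposed to compute both coefficients of $d_k=u_kg_k+v_ks_{k-1}$ by minimizing the model $g_k^Td+\frac12d^TB_kd$, where $B_ks_{k-1}=y_{k-1}$. The resulting subspace minimization conjugate gradient (SMCG) direction is given by
\begin{align}
\rho_k\,u_k+g_k^Ty_{k-1}\,v_k&=-\|g_k\|^2, \label{eq:ys1}\\
g_k^Ty_{k-1}\,u_k+s_{k-1}^Ty_{k-1}\,v_k&=-g_k^Ts_{k-1}, \label{eq:ys2}
\end{align}
where $\rho_k$ stands for $g_k^TB_kg_k$ and has to be supplied. This direction carries its own scale, so one may hope to take $\alpha_k=1$ throughout. Dai and Kou \cite{DK16} pursued this aim. They proved finite termination for two-dimensional quadratics, and found in experiments without line search that
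\begin{equation}\label{eq:bbcg3}
\rho_k^{BBCG3}=\frac32\,\frac{\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}\,\|g_k\|^2
\end{equation}
performs especially well. Later SMCG methods, starting with \cite{LL}, build on this estimate.

Liu, Ni, Liu and Sun \cite{LNLS} single out $\rho_k$ as an obstacle to further progress. They ask whether the matrix behind $\rho_k$ should satisfy the secant equation, and they point out that the success of \eqref{eq:bbcg3} is unexplained. They then avoid $\rho_k$ by projecting the memoryless BFGS direction onto the plane. After one exact line search, their method terminates with unit steps on two-dimensional quadratics. For gradient methods, stepsizes with termination in two and in three dimensions are given in \cite{HDL} and \cite{XLSY}.

The methods known to us that match the step count of CG in every dimension, with no line search, use more than $g_k$, $s_{k-1}$ and $y_{k-1}$. The symmetric rank-one (SR1) method stores a matrix \cite{NW}. The methods of Dixon \cite{Dixon} and Nazareth \cite{Naz77}, short-term Anderson mixing \cite{WBLY}, and the construction of Ansari-\"Onnestam and Forsgren \cite{AF} carry recursively updated auxiliary vectors. Closest to our setting is the adaptive heavy-ball method of Goujaud, Taylor and Dieuleveut \cite{GTD}. Its steps lie in $\spn\{g_k,s_{k-1}\}$ and it terminates in $n$ steps, but it needs the optimal value of $f$.

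This leaves a basic question. Is there a choice of $\rho_k$ for which the SMCG method with unit steps is as good as CG with exact line searches, in every dimension? We show that there is. For a constant $c$, it is
\begin{equation}\label{eq:rho}
\rho_k^{c}=c\|g_k\|^2+\frac{\|g_k\|^4}{g_k^Ts_{k-1}}
-\frac{g_k^Tg_{k-1}\,\bigl(g_k^Tg_{k-1}+c\,g_k^Ts_{k-1}\bigr)}{g_{k-1}^Ts_{k-1}} .
\end{equation}
Our results are the following.
\begin{enumerate}
\item On quadratics, the method with \eqref{eq:rho} follows CG with a lag of one step and terminates in at most $n+1$ steps (Theorem \ref{thm:main}). Moreover, $\rho_k^c=g_k^TB_kg_k$ for a matrix $B_k$ that satisfies \emph{all} past secant equations.
\item Apart from the first step length and the value of $c$, this is the only rule that terminates in $n+1$ steps (Theorem \ref{thm:unique}).
\item The estimate \eqref{eq:bbcg3} is the limit of this rule for large ill-conditioned problems whose spectrum fills an interval (Theorem \ref{thm:32}).
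\item With restarts, the method converges globally for general functions, and superlinearly near a nondegenerate minimizer (Theorems \ref{thm:global} and \ref{thm:local}).
\end{enumerate}

The first result is a unit-step counterpart of the equivalence of BFGS and CG under exact line searches \cite{Naz79}. Some of its ingredients are known. The hereditary and monotonicity properties of SR1 are standard \cite{NW,YLZC}. For $c$ above the spectrum, our iterates are the Radau--Lanczos approximations that Frommer, Lund, Schweitzer and Szyld \cite{FLSS} compute from the Lanczos process. What is new is that the memoryless recurrence \eqref{eq:ys1}--\eqref{eq:ys2} generates them from the gradients at the iterates themselves, and that finite termination forces this recurrence.

Section 2 derives the method and proves the results on quadratics. Section 3 treats general functions. Section 4 works out two examples exactly, and Section 5 concludes.

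\section{The SMCG method with the exact choice of $\rho_k$}

In Sections 2.1--2.3 the objective is
\begin{equation}\label{eq:quad}
f(x)=f^*+\tfrac12(x-x^*)^TA(x-x^*),\qquad \ell I\preceq A\preceq LI,\quad \ell>0,
\end{equation}
and $g_0\ne0$. Let $\K_j=\spn\{g_0,Ag_0,\dots,A^{j-1}g_0\}$, with $\K_0=\{0\}$, and let $m$ be the first index with $\K_{m+1}=\K_m$. Then $m$ is at most the number of distinct eigenvalues of $A$.

We use the following standard facts about linear CG \cite{HS,NW}. Its iterate $z_j$ minimizes $f$ on $x_0+\K_j$, and $z_j=x^*$ exactly when $j\ge m$. The gradient $r_j=g(z_j)$ lies in $\K_{j+1}$ and is orthogonal to $\K_j$. For $j<m$,
\[
z_{j+1}=z_j+a_jp_j,\qquad a_j=\frac{\|r_j\|^2}{p_j^TAp_j},\qquad
p_j=-r_j+\frac{\|r_j\|^2}{\|r_{j-1}\|^2}\,p_{j-1},\qquad p_0=-r_0,
\]
and $Ap_j\perp\K_j$. Consequently, for $1\le k\le m$, a point $x_k\in x_0+\K_k$ satisfies $g_k\perp\K_{k-1}$ if and only if
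\begin{equation}\label{eq:line}
x_k=\theta_kz_{k-1}+t_kz_k,\qquad \theta_k=1-t_k,
\end{equation}
for some real $t_k$. In that case $g_k=\theta_kr_{k-1}+t_kr_k$ and
\begin{equation}\label{eq:fline}
f(x_k)=f(z_k)+\theta_k^2\bigl(f(z_{k-1})-f(z_k)\bigr).
\end{equation}

\subsection{The search direction and its properties}

Fix $c\neq0$ and put
\[
\sigma_k=g_k^Ts_{k-1},\qquad \pi_k=c+\frac{\|g_k\|^2}{\sigma_k},\qquad
D_k=\pi_k\,s_{k-1}^Ty_{k-1}-g_k^Ty_{k-1}.
\]
We keep equation \eqref{eq:ys2}, which does not contain $\rho_k$, and add the equation
\begin{equation}\label{eq:new}
\pi_ku_k+v_k=-1 .
\end{equation}
Eliminating $v_k$ gives $u_kD_k=g_{k-1}^Ts_{k-1}$. The method is therefore
\begin{equation}\label{eq:method}
x_1=x_0-\frac{g_0}{c},\qquad x_{k+1}=x_k+u_kg_k+v_ks_{k-1},\qquad
u_k=\frac{g_{k-1}^Ts_{k-1}}{D_k},\qquad v_k=-1-\pi_ku_k .
\end{equation}
Substituting these coefficients into \eqref{eq:ys1} and solving for $\rho_k$ gives \eqref{eq:rho}. Thus \eqref{eq:method} is the method of Yuan and Stoer with $\rho_k=\rho_k^c$ and unit steps. An iteration needs one gradient and the four numbers $\|g_k\|^2$, $g_k^Ts_{k-1}$, $g_k^Ty_{k-1}$ and $s_{k-1}^Ty_{k-1}$.

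We compare \eqref{eq:method} with the SR1 method with unit steps. If $B_ks_k=-g_k$, then $y_k-B_ks_k=g_{k+1}$. So the SR1 method started from $B_0=cI$ reads
\begin{equation}\label{eq:sr1}
B_ks_k=-g_k,\qquad B_k=cI+\sum_{j=1}^k\frac{g_jg_j^T}{\sigma_j}.
\end{equation}
Write $E_k=B_k-A$ and $W_k=\spn\{g_1,\dots,g_k\}$, with $W_0=\{0\}$.

\begin{lemma}\label{lem:sr1}
Let $c\ge L$ or $c<0$, and apply \eqref{eq:sr1} to \eqref{eq:quad}. As long as $g_0,\dots,g_k\neq0$, the matrix $B_k$ is well defined and the following statements hold.
\begin{enumerate}
\item[(i)] $0\preceq \operatorname{sign}(c)E_k\preceq\operatorname{sign}(c)E_0$, and $E_k$ vanishes on $\K_k$.
\item[(ii)] $s_0,\dots,s_{k-1}$ is a basis of $\K_k$, $\dim W_k=k$, and $\R^n=\K_k\oplus W_k^\perp$.
\item[(iii)] $B_k=cI$ on $W_k^\perp$, and the eigenvalues of $B_k$ on $W_k$ lie in $[\ell,\max\{c,L\}]$. In particular, $B_k$ is nonsingular, and $s_k\in W_k$ if $k\geq 1$.
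\item[(iv)] $s_k\in\K_{k+1}$, and $g_{k+1}=-E_ks_k$ is orthogonal to $\K_k$.
\end{enumerate}
If moreover $c\ne L$, then
\begin{equation}\label{eq:sigma}
\sigma_{k+1}=-g_{k+1}^T(cI-A)^{-1}g_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
The case $k=0$ is clear. Assume (i)--(iv) up to the index $k-1$, and let $g_k\ne0$. The matrix $E_{k-1}$ is semidefinite and $E_{k-1}s_{k-1}=-g_k\ne0$. Hence $\sigma_k=-s_{k-1}^TE_{k-1}s_{k-1}\ne0$, and
\begin{equation}\label{eq:schur}
E_k=E_{k-1}-\frac{E_{k-1}s_{k-1}s_{k-1}^TE_{k-1}}{s_{k-1}^TE_{k-1}s_{k-1}} .
\end{equation}
Also $s_{k-1}\in\K_k\setminus\K_{k-1}$, because $E_{k-1}$ vanishes on $\K_{k-1}$. So $s_0,\dots,s_{k-1}$ is a basis of $\K_k$. Statement (i) now follows from \eqref{eq:schur} and the Cauchy--Schwarz inequality. By (iv), the matrix $(g_i^Ts_{j-1})_{i,j=1}^k$ is triangular, with the nonzero numbers $\sigma_i$ on its diagonal. This gives the rest of (ii).

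By \eqref{eq:sr1}, $B_k$ leaves $W_k$ invariant and equals $cI$ on $W_k^\perp$. If $c\ge L$, then $A\preceq B_k\preceq cI$, which gives (iii). If $c<0$, then $B_k\preceq A\preceq LI$. Since $B_k$ agrees with $A$ on the $k$-dimensional space $\K_k$, at least $k$ of its eigenvalues are $\ge\ell$. These must be its $k$ eigenvalues on $W_k$, so (iii) holds again.

Finally, $g_j=g_0+A(x_j-x_0)\in\K_{j+1}$ for $j\le k$, so $s_k\in W_k\subset\K_{k+1}$. We have $g_{k+1}=g_k+As_k=-E_ks_k$, which is orthogonal to $\K_k$ by (i). This completes the induction.

If $c\neq L$, then $E_0$ is invertible. By (iv) and \eqref{eq:sr1}, $g_{k+1}\in-E_0s_k+W_k$. Induction on $k$ gives $E_0^{-1}g_{k+1}\in-s_k+\K_k$. The inner product with $g_{k+1}$ yields \eqref{eq:sigma}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $c\ge L$ or $c<0$. On the quadratic \eqref{eq:quad}, the method \eqref{eq:method} is well defined until it reaches $x^*$, and it does so in at most $m+1\le n+1$ steps. Its iterates are those of \eqref{eq:sr1}, and $\rho_k^c=g_k^TB_kg_k$. For $1\le k\le m$ they have the form \eqref{eq:line}, with the following bounds.
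\begin{enumerate}
\item[(a)] If $c\ge L$, then $0<t_k\le1$, and hence
\[
f(z_k)\le f(x_k)<f(z_{k-1}).
\]
Moreover, every step satisfies $f(x_{k+1})-f(x_k)\le\frac12g_k^Ts_k\le-\|g_k\|^2/(2c)$.
\item[(b)] If $c<0$, then $-L/|c|\le t_k<0$, and hence
\[
f(x_k)-f^*\le(1+L/|c|)^2\bigl(f(z_{k-1})-f^*\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\{x_k\}$ be generated by \eqref{eq:sr1}. Its first step is that of \eqref{eq:method}. Let $k\ge1$ and $g_k\ne0$, and put
\begin{equation}\label{eq:beta}
\beta_1=0,\qquad \beta_k=g_k^Tg_{k-1}/\sigma_{k-1}\quad(k\ge2).
\end{equation}
For $j\le k-2$ we have $g_j\in\K_{k-1}$, so $g_k^Tg_j=0$. Hence only the last two terms of the sum in \eqref{eq:sr1} act on $g_k$. Together with the secant equation, this gives
\begin{equation}\label{eq:key}
B_kg_k=\pi_kg_k+\beta_kg_{k-1},\qquad B_ks_{k-1}=g_k-g_{k-1}.
\end{equation}
Therefore
\[
B_k(g_k+\beta_ks_{k-1})=(\pi_k+\beta_k)g_k .
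\]
The vector $g_k+\beta_ks_{k-1}$ is nonzero, since $\beta_ks_{k-1}\in W_{k-1}$ and $g_k\notin W_{k-1}$. As $B_k$ is nonsingular, $\pi_k+\beta_k\ne0$, and
\begin{equation}\label{eq:uv}
s_k=u_kg_k+v_ks_{k-1}\quad\text{with}\quad u_k=-\frac1{\pi_k+\beta_k},\qquad v_k=\beta_ku_k .
\end{equation}
These coefficients satisfy \eqref{eq:new}. Taking inner products of $B_ks_k=-g_k$ with $s_{k-1}$ and with $g_k$ shows that they also satisfy \eqref{eq:ys2}, and \eqref{eq:ys1} with $\rho_k=g_k^TB_kg_k$. It follows that
\[
u_kD_k=g_{k-1}^Ts_{k-1}=-s_{k-1}^TB_{k-1}s_{k-1}.
\]
The right side is nonzero, by Lemma \ref{lem:sr1}(iii) for $k\ge2$ and because $B_0=cI$ for $k=1$. So $D_k\ne0$, and $(u_k,v_k)$ is the pair in \eqref{eq:method}. Since $u_k\ne0$, equation \eqref{eq:ys1} determines $\rho_k$, and thus $\rho_k^c=g_k^TB_kg_k$.

By Lemma \ref{lem:sr1}(iv), $x_k\in x_0+\K_k$ and $g_k\perp\K_{k-1}$. This gives \eqref{eq:line}. If $g_m\ne0$, then $g_{m+1}$ lies in $\K_{m+2}=\K_m$ and is orthogonal to $\K_m$, so $g_{m+1}=0$.

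It remains to locate $t_{k+1}$ for $0\le k<m$. We have $x_{k+1}=z_k+t_{k+1}a_kp_k$, and $B_k$ agrees with $A$ on $z_k-x_k\in\K_k$. Hence $0=g_k+B_ks_k=r_k+t_{k+1}a_kB_kp_k$. The inner product with $p_k$ gives
\begin{equation}\label{eq:t}
t_{k+1}=\frac{p_k^TAp_k}{p_k^TB_kp_k}.
\end{equation}

(a) Here $A\preceq B_k\preceq cI$. So $0<t_{k+1}\le1$, and \eqref{eq:fline} applies. Also
\[
f(x_{k+1})-f(x_k)\le g_k^Ts_k+\tfrac12s_k^TB_ks_k=\tfrac12g_k^Ts_k=-\tfrac12g_k^TB_k^{-1}g_k\le-\|g_k\|^2/(2c).
\]

(b) By Lemma \ref{lem:sr1}(ii), there is $q\in\K_k$ with $w=p_k+q\in W_k^\perp$. Since $B_kq=Aq$ is orthogonal to $p_k$, we have $w^TB_kw=p_k^TB_kp_k+q^TAq$. Since $w\in-r_k+\K_k$, we have $\|w\|\ge\|r_k\|$. Therefore
\[
p_k^TB_kp_k\le w^TB_kw=c\|w\|^2\le c\|r_k\|^2<0.
\]
On the other hand, $0<p_k^TAp_k\le r_k^TAr_k\le L\|r_k\|^2$. The claim follows from \eqref{eq:t} and \eqref{eq:fline}.
\end{proof}

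\begin{remark}
Every bound on $f(z_k)-f^*$ now transfers to \eqref{eq:method} with a delay of one step, including the bounds for clustered spectra. Put $\chi=1$ if $c\ge L$, and $\chi=1+L/|c|$ if $c<0$. With $\kappa=L/\ell$ and $\|w\|_A^2=w^TAw$, the Chebyshev bound \cite{NW} gives
\begin{equation}\label{eq:cheb}
\|x_k-x^*\|_A\le\chi\|z_{k-1}-x^*\|_A\le2\chi\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^{k-1}\|x_0-x^*\|_A .
\end{equation}
The method uses neither $\ell$ nor any function value. With $c<0$ it does not use $L$ either, at the price of an uphill first step.
\end{remark}

\begin{remark}
For $c\ge L$, more memory would not improve the guarantee of a single step. Any quadratic with Hessian $0\prec A'\preceq cI$ that has the observed values and gradients at $x_0,\dots,x_k$ produces the same $B_k$, so $A'\preceq B_k$. The model with Hessian $B_k$ is itself such a quadratic. Hence $x_{k+1}$ minimizes, over all of $\R^n$, the largest objective value consistent with the whole history.
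\end{remark}

\subsection{Uniqueness of the choice of $\rho_k$}

By a \emph{unit-step SMCG rule} we mean an iteration
\[
s_0=u_0g_0\quad(u_0\ne0),\qquad s_k=u_kg_k+v_ks_{k-1}\quad(k\ge1)
\]
that satisfies \eqref{eq:ys2}, that is, $y_{k-1}^Ts_k=-\sigma_k$. The pair $(u_k,v_k)$ may be any function of the earlier coefficients, the values $f(x_i)$ and the inner products $g_i^Tg_j$, for $i,j\le k$. No continuity is assumed, but the rule is not told $n$. We allow $u_0$ to depend on $g_0^TAg_0$ as well, so that an exact first line search is included. The definition covers every way of computing $\rho_k$ from these data.

Suppose that the iterates of such a rule have the form \eqref{eq:line}. Then $g_k\perp\K_{k-1}$, and $s_{k-1}$ equals both $t_ka_{k-1}p_{k-1}$ and $u_{k-1}g_{k-1}$ modulo $\K_{k-1}$. With $t_0=1$, we obtain
\begin{equation}\label{eq:ids}
\sigma_k=-t_k\theta_ka_{k-1}\|r_{k-1}\|^2=u_{k-1}\,g_k^Tg_{k-1},\qquad
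g_k^Tg_{k-1}=\theta_kt_{k-1}\|r_{k-1}\|^2 .
\end{equation}

\begin{theorem}\label{thm:unique}
Let $0<\Lambda\le\infty$. Suppose that, for every $n$, a unit-step SMCG rule minimizes every quadratic on $\R^n$ with $0\prec A\prec\Lambda I$ in at most $n+1$ steps from every starting point. Then, on each such problem with $m\ge2$, there is a number $c$, determined by the first two steps, such that
\[
\sigma_k\ne0\quad\text{and}\quad\Bigl(c+\frac{\|g_k\|^2}{\sigma_k}\Bigr)u_k+v_k=-1\qquad(1\le k\le m).
\]
In particular, $(u_k,v_k)$ is given by \eqref{eq:method} whenever $g_{k-1}^Ts_{k-1}\ne0$. Moreover, $B_ks_k=-g_k$ for $0\le k\le m$, where $B_k$ are the SR1 matrices started from
\[
B_0=cI-\Bigl(c+\frac1{u_0}\Bigr)\frac{g_0g_0^T}{\|g_0\|^2}.
\]
\end{theorem}

\begin{proof}
The iterates stay in $x_0+\K_m$, and the rule sees only values and inner products. Passing to the Lanczos basis of $\K_m$, we may assume that $n=m$, $x_0=0$, $g_0=\|g_0\|e_1$ and $A=T$, where $T$ is tridiagonal with positive off-diagonal entries. Then $\K_j=\spn\{e_1,\dots,e_j\}$. We call such a matrix, of any order, admissible if $0\prec T\prec\Lambda I$. The numbers $f(x_0)$ and $\|g_0\|$ are kept fixed below.

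Since $x_j\in\K_j$, the data at $x_j$ involve only the first $j$ columns of $T$. So for $k\ge2$ the points $x_1,\dots,x_k$ depend only on the leading $k\times k$ block of $T$, and not on its last entry $T_{kk}$. The same holds for $z_j$ and $p_j$ with $j\le k-1$. The proof has three steps.

\medskip
\noindent(i) \emph{For every admissible $T$ and $1\le k\le m$, the vector $x_k-z_{k-1}$ is a nonzero multiple of $p_{k-1}$.}

This is clear for $k=1$. Let $k\ge2$, and assume it for smaller indices. By the observation above, we may replace $T$ by its leading $k\times k$ block and let $T_{kk}$ vary in a small interval. The minimizer is then $x^*=z_{k-1}+ap_{k-1}$ with $a=a_{k-1}$. The last coordinate of $p_{k-1}$ is $\pm\|r_{k-1}\|$, so $1/a-T_{kk}$ is constant, and $a$ ranges over an interval. If $\xi$ is the last coordinate of $x_k$, then
\[
g_k=\tilde g+(\xi/a)e_k,
\]
where $\tilde g$ does not depend on $a$.

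By hypothesis, $x^*=x_k$ or $x^*=x_{k+1}$ for each $a$. If $\xi=0$, then $g_k$ and $f(x_k)$ do not depend on $a$, so neither does $x_{k+1}$. This is impossible, and hence $\xi\ne0$.

The hypothesis also gives $x^*-x_{k-1}\in\spn\{g_k,s_{k-1}\}$. By induction, $z_{k-1}-x_{k-1}=\zeta p_{k-2}$ for some $\zeta$. Thus the three vectors
\[
\zeta p_{k-2}+ap_{k-1},\qquad a\tilde g+\xi e_k,\qquad s_{k-1}
\]
are linearly dependent for all $a$ in an interval. If $\zeta=0$, replace the first of them by $p_{k-1}$. The $3\times3$ minors are polynomials in $a$, so the dependence persists at $a=0$. Now $e_k$ is parallel to $r_{k-1}$, so it lies in $\spn\{p_{k-2},p_{k-1}\}$ and is parallel to neither of these two vectors. In both cases we conclude that $s_{k-1}\in\spn\{p_{k-2},p_{k-1}\}$. Hence
\[
x_k=z_{k-1}+\eta p_{k-2}+\eta'p_{k-1},
\]
and $\eta'\ne0$ because $\xi\ne0$.

Equation \eqref{eq:ys2} at the index $k-1$ says that $g_k^Ts_{k-2}=0$. Since $r_{k-1}$ and $Tp_{k-1}$ are orthogonal to $\K_{k-1}$, this reads $\eta\,p_{k-2}^TTs_{k-2}=0$. By induction, $s_{k-2}\in\K_{k-1}\setminus\K_{k-2}$, so $p_{k-2}^TTs_{k-2}\ne0$. Hence $\eta=0$, which proves (i).

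So \eqref{eq:line} and \eqref{eq:ids} hold with $t_k\ne0$. Also $u_k\ne0$ for $k<m$, because $s_k\notin\K_k$. Let $2\le k\le m$ and $g_k\ne0$. Both $g_k$ and $g_{k+1}$ are orthogonal to $\K_{k-1}$; for $k=m$ we use $g_{m+1}=0$. This space contains $s_{k-2}$ and $g_{k-2}$. Thus $s_k^Ty_{k-2}=y_k^Ts_{k-2}=0$, and expanding $s_k$ gives
\begin{equation}\label{eq:conj}
u_k\,g_k^Tg_{k-1}=v_k\sigma_{k-1}.
\end{equation}

\noindent(ii) \emph{$\sigma_j\ne0$ for $1\le j\le m$.}

By \eqref{eq:ids}, $\sigma_j=0$ means that $x_j=z_j$, which is a property of the leading $j\times j$ block. Suppose it holds. Extend this block, using small off-diagonal entries, to an admissible matrix of order $j+2$. The point $z_{j+1}$ varies with $T_{j+1,j+1}$ and $x_{j+1}$ does not, so we can arrange that $x_{j+1}\ne z_{j+1}$. Then $g_{j+1}^Tg_j\ne0$ by \eqref{eq:ids}, and $u_{j+1}\ne0$. This contradicts \eqref{eq:conj} with $k=j+1$.

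\medskip
\noindent(iii) \emph{The constant $c$.}

After multiplication by $\sigma_k$, the asserted equation reads $F_k=0$, where
\[
F_k=\sigma_k+g_k^Ts_k+c\,u_k\sigma_k .
\]
Since $u_1\sigma_1\ne0$, exactly one $c$ gives $F_1=0$. For $2\le k\le m$, equations \eqref{eq:ys2}, \eqref{eq:ids} and \eqref{eq:conj} give
\begin{align*}
\sigma_k+g_k^Ts_k&=g_{k-1}^Ts_k=u_kg_k^Tg_{k-1}+v_kg_{k-1}^Ts_{k-1}=v_k\bigl(\sigma_{k-1}+g_{k-1}^Ts_{k-1}\bigr),\\
u_k\sigma_k&=u_{k-1}u_k\,g_k^Tg_{k-1}=v_ku_{k-1}\sigma_{k-1}.
\end{align*}
Hence $F_k=v_kF_{k-1}$, and all $F_k$ vanish.

Finally, $B_0s_0=-g_0$. Suppose that $B_js_j=-g_j$ for $j<k$. Then the SR1 matrix is $B_k=B_0+\sum_{j=1}^kg_jg_j^T/\sigma_j$. So \eqref{eq:key} holds, with $\beta_k$ as in \eqref{eq:beta} for $k\ge2$ and with some number $\beta_1$. Using $F_k=0$, we get
\[
B_ks_k+g_k=(\beta_ku_k-v_k)g_{k-1}.
\]
For $k\ge2$ this vanishes by \eqref{eq:conj}. For $k=1$ the left side is orthogonal to $s_0$ by \eqref{eq:ys2}, while $g_0^Ts_0\ne0$, so it vanishes too.
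\end{proof}

\begin{remark}
The count $n+1$ cannot be lowered for $n\ge2$, because $x_n$ does not depend on $T_{nn}$ while $x^*$ does. Step (ii) also shows that a rule with this count \emph{never} makes an exact line search before its last step. For $j=1$ the argument uses only $n\le3$. So a unit-step SMCG rule that begins with a Cauchy step cannot terminate in $n+1$ steps for both $n=2$ and $n=3$.
\end{remark}

\subsection{The factor $3/2$ in BBCG3}

To compare \eqref{eq:rho} with \eqref{eq:bbcg3}, define $\omega_k$ along the iterates of \eqref{eq:method} by
\[
\rho_k^c=\omega_k\,\frac{\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}\,\|g_k\|^2 .
\]
Let $c\ge L$, and let $T$ be the Lanczos matrix of $A$ and $g_0$. We first express $t_k$ through $T$.

By \eqref{eq:schur}, $w^TE_kw=\min_\tau(w+\tau s_{k-1})^TE_{k-1}(w+\tau s_{k-1})$. By induction, $w^TE_kw$ is the minimum of the quadratic form $cI-A$ over $w+\K_k$. Hence \eqref{eq:t} can be written as
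\begin{equation}\label{eq:pivot}
\frac{\theta_k}{t_k}=a_{k-1}\delta_k(c),\qquad \frac1{a_{k-1}}=\delta_k(0),\qquad
\delta_k(\lambda):=\min_{w\in e_k+\spn\{e_1,\dots,e_{k-1}\}}\bigl|w^T(\lambda I-T)w\bigr|,
\end{equation}
where $\lambda\notin(\ell,L)$. The number $\delta_k(\lambda)$ is the modulus of the $k$th pivot of $\lambda I-T$. It increases as $\lambda$ moves away from $[\ell,L]$. By \eqref{eq:fline}, the choice $c=L$ therefore gives the smallest $f(x_k)$ among all $c\ge L$, for every $k$.

To describe large problems, we let $A$ be a self-adjoint operator on a Hilbert space. Any fixed number of steps involves only a finite section of $T$, so the preceding results apply. We use Rakhmanov's theorem \cite{Rak,MNT} in the following form. If a measure is supported on $[\ell,L]$ and has positive density almost everywhere there, then its Jacobi matrix satisfies
\begin{equation}\label{eq:rak}
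T_{kk}\to M:=\frac{L+\ell}2,\qquad T_{k,k+1}\to h:=\frac{L-\ell}4 .
\end{equation}
Scieur and Pedregosa \cite{SP} used such asymptotics to show that average-case optimal methods tend to Polyak's heavy-ball method \cite{Polyak}. The first two limits below are of the same kind.

\begin{theorem}\label{thm:32}
Let $A$ have spectrum $[\ell,L]$ with $0<\ell<L$, and let the spectral measure of $g_0$ have positive density almost everywhere on $[\ell,L]$. Let $c\ge L$. Then the method \eqref{eq:method} satisfies
\[
u_k\to-\frac4{(\sqrt L+\sqrt\ell)^2},\qquad
v_k\to\Bigl(\frac{\sqrt L-\sqrt\ell}{\sqrt L+\sqrt\ell}\Bigr)^2,\qquad
\omega_k\to1+\frac{h^2}{M(c-M)-2h^2}\in\Bigl(1,\frac32\Bigr).
\]
For the best choice $c=L$,
\[
\lim_{k\to\infty}\omega_k=\frac{3\kappa+5}{2\kappa+6}=\frac32-\frac2{\kappa+3}.
\]
\end{theorem}

\begin{proof}
Let $\lambda\notin(\ell,L)$. The measure has infinite support, so all finite sections of $\lambda I-T$ are definite. The numbers $\delta_k=\delta_k(\lambda)$ are therefore positive, and they satisfy
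\[
\delta_{k+1}=|\lambda-T_{k+1,k+1}|-T_{k,k+1}^2/\delta_k .
\]
They are bounded above. By \eqref{eq:rak} and $\delta_{k+1}>0$, they are also bounded away from zero. The right side increases with $\delta_k$, so $\liminf\delta_k$ and $\limsup\delta_k$ both solve
\[
\delta+h^2/\delta=|\lambda-M|.
\]
At $\lambda=\ell$ and at $\lambda=L$ the only root is $h$. For other $\lambda$ the two roots lie on opposite sides of $h$, and monotonicity in $\lambda$ gives $\liminf\delta_k\ge h$. In all cases $\delta_k(\lambda)$ converges to the larger root.

Apply this with $\lambda=0$ and $\lambda=c$ in \eqref{eq:pivot}, and recall that $\|r_k\|/\|r_{k-1}\|=a_{k-1}T_{k,k+1}$. We obtain
\[
a_k\to a=\frac4{(\sqrt L+\sqrt\ell)^2},\qquad \frac{\|r_k\|^2}{\|r_{k-1}\|^2}\to b=a^2h^2,\qquad t_k\to t\in(0,1).
\]
With $\theta=1-t$ and $\delta=\lim\delta_k(c)$, these limits satisfy
\begin{equation}\label{eq:limits}
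1+b=aM,\qquad \theta/t=a\delta,\qquad \delta+h^2/\delta=c-M .
\end{equation}
By \eqref{eq:ids}, \eqref{eq:beta} and \eqref{eq:uv}, we have $u_k\to-a$, $\beta_k\to-b/a$ and $v_k\to b$. These are the first two limits.

Put $\nu=\theta^2+t^2b$. We have $g_k=\theta_kr_{k-1}+t_kr_k$ and $s_{k-1}=\theta_{k-1}a_{k-2}p_{k-2}+t_ka_{k-1}p_{k-1}$. After division by $\|r_{k-2}\|^2$, the quantities
\[
\|g_{k-1}\|^2,\quad\|g_k\|^2,\quad g_k^Tg_{k-1},\quad s_{k-1}^Ty_{k-1}
\qquad\text{tend to}\qquad \nu,\quad b\nu,\quad\theta tb,\quad a\nu .
\]
With the same normalization, $\|y_{k-1}\|^2$ tends to $(1+b)\nu-2\theta tb$. By \eqref{eq:ys1}, $\rho_k^c$ tends to $b\bigl((1+b)\nu-\theta tb\bigr)/a$. From \eqref{eq:limits},
\[
\frac{\nu}{\theta t}=a\delta+\frac b{a\delta}=a(c-M).
\]
Therefore
\[
\omega_k\to\frac{(1+b)\nu-\theta tb}{(1+b)\nu-2\theta tb}=\frac{M(c-M)-h^2}{M(c-M)-2h^2}.
\]
Since $M>2h$ and $c-M\ge2h$, the last denominator exceeds $2h^2$. So the limit lies in $(1,3/2)$. For $c=L$ we have $c-M=2h$, and the limit is $(2M-h)/(2M-2h)=(3L+5\ell)/(2L+6\ell)$.
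\end{proof}

\begin{remark}
For fixed $k$, the number $\omega_k$ is a continuous function of finitely many moments of the spectral measure. So the theorem also describes matrices with spectra in $[\ell,L]$ whose spectral measures converge weakly to a measure of this type, if we let first $n\to\infty$ and then $k\to\infty$.

The scalar matrix usually associated with \eqref{eq:bbcg3} violates the secant equation, which is the inconsistency noted in \cite{LNLS}. Theorem \ref{thm:32} shows that, along the iterates of \eqref{eq:method}, the \emph{number} \eqref{eq:bbcg3} is nevertheless asymptotically $g_k^TB_kg_k$, up to a relative error $O(1/\kappa)$, for a matrix that satisfies every secant equation.
\end{remark}

\subsection{The method for general functions}

For a general $f$ we run \eqref{eq:method} in cycles of $N$ unit steps, and test for decrease once per cycle.

\medskip
\noindent\textbf{Algorithm 1} (restarted SMCG method with unit steps)
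\begin{description}
\item[Step 0.] Choose $X_0\in\R^n$, $c\ne0$, an integer $N\ge2$ and $\bar\alpha>0$. Set $\alpha=\bar\alpha$ and $j=0$.
\item[Step 1.] If $g(X_j)=0$, stop. Otherwise set $x_0=X_j$ and compute $x_1,\dots,x_N$ by \eqref{eq:method}, ending early at $x_k$ if $\sigma_k=0$ or $D_k=0$. Let $\hat x$ be a computed point with the least value of $f$.
\item[Step 2.] If $f(\hat x)\le f(X_j)-\frac\alpha4\|g(X_j)\|^2$, set $X_{j+1}=\hat x$ and go to Step 4.
\item[Step 3.] If $f(X_j-\alpha g(X_j))\le f(X_j)-\frac\alpha2\|g(X_j)\|^2$, set $X_{j+1}=X_j-\alpha g(X_j)$. Otherwise halve $\alpha$ and return to Step 2.
\item[Step 4.] Set $j=j+1$, keep the current $\alpha$, and go to Step 1.
\end{description}
In both branches $f(X_{j+1})\le f(\hat x)$. Under the hypotheses of Theorem \ref{thm:main}, the choice $N\ge m+1$ thus gives $X_1=x^*$.

\section{Convergence analysis}

In this section we assume that Algorithm 1 does not stop at a stationary point. Global convergence follows from the safeguard by the usual argument.

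\begin{theorem}\label{thm:global}
Let $f$ be bounded below, and let $g$ be Lipschitz continuous with constant $L_g$. Then, for any $c\ne0$ and any $N$, Algorithm 1 halves $\alpha$ only finitely often, and
\[
\sum_{j\ge0}\|g(X_j)\|^2\le4\max\{1/\bar\alpha,\,2L_g\}\bigl(f(X_0)-\inf f\bigr).
\]
In particular, $\lim_{j\to\infty}\|g(X_j)\|=0$.
\end{theorem}

\begin{proof}
The test in Step 3 is passed whenever $\alpha\le1/L_g$. So $\alpha\ge\min\{\bar\alpha,1/(2L_g)\}$ throughout. Each cycle decreases $f$ by at least $\frac\alpha4\|g(X_j)\|^2$. Summing over $j$ gives the bound.
\end{proof}

For the local rate we need the following assumption.

\begin{assumption}\label{ass}
The Hessian of $f$ is Lipschitz continuous near a stationary point $x^*$. The matrix $A=\nabla^2f(x^*)$ has smallest eigenvalue $\ell>0$ and largest eigenvalue $L$. Either $c>L$ or $c<0$.
\end{assumption}

As in Cohen's analysis of restarted CG \cite{Cohen}, we compare a cycle with the same cycle on the Taylor quadratic. The difficulty is that $\sigma_k$ and $D_k$ can be arbitrarily small relative to $\|g_0\|^2$. We show that this can do harm only after a superlinear gain has been made. Let $z_j$ denote the CG iterates for the Taylor quadratic at $x^*$, started from $x_0$, and let $\chi$ be as in \eqref{eq:cheb}.

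\begin{lemma}\label{lem:local}
Let Assumption \ref{ass} hold, and fix $N$ and $\mu\in(0,\frac12)$. There are $C,\varepsilon_0>0$ with the following property. If $0<\varepsilon=\|x_0-x^*\|\le\varepsilon_0$, then for some $k\in\{1,\dots,N\}$ the iterates $x_1,\dots,x_k$ of \eqref{eq:method} are well defined, and
\begin{equation}\label{eq:local}
\|x_k-x^*\|_A\le\chi\|z_{N-1}-x^*\|_A+C\varepsilon^{3/2}.
\end{equation}
If $c>L$, then also $g_j^Ts_j<0$ and $f(x_{j+1})\le f(x_j)+\mu g_j^Ts_j$ for $0\le j<k$.
\end{lemma}

\begin{proof}
Bars denote the run of \eqref{eq:method} on the Taylor quadratic from the same $x_0$, and $\gamma_j=\|\bar g_j\|$. The constants implied by $O(\cdot)$ and by the two-sided relation $\asymp$ depend only on $N$, $c$, $\ell$, $L$ and the Lipschitz constant of the Hessian.

\medskip
\noindent(i) \emph{Bounds for the quadratic run.} Let $\gamma_j\ne0$. Lemma \ref{lem:sr1}(iii) gives
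\[
\|\bar s_j\|\asymp\gamma_j,\qquad|\bar g_j^T\bar s_j|\asymp\gamma_j^2,\qquad\bar s_j^T\bar y_j\asymp\gamma_j^2,\qquad\gamma_{j+1}=O(\gamma_j).
\]
Also $\gamma_0\asymp\varepsilon$. For $j\ge1$, \eqref{eq:sigma} gives $|\bar\sigma_j|\asymp\gamma_j^2$, so $\bar\pi_j=O(1)$. Equation \eqref{eq:new} can be written as $c\bar u_j=-1-\bar g_j^T\bar s_j/\bar\sigma_j$, so $\bar u_j=O(1)$. From $\bar u_j\bar D_j=\bar g_{j-1}^T\bar s_{j-1}$ and $\bar v_j\bar s_{j-1}=\bar s_j-\bar u_j\bar g_j$ we get
\[
1/\bar D_j=O(\gamma_{j-1}^{-2}),\qquad\bar v_j=O(\gamma_j/\gamma_{j-1}).
\]

\noindent(ii) \emph{The distance between the two runs.} Let $\Gamma\ge1$ be a large constant. Let $k$ be the first index with $\gamma_k<\Gamma\varepsilon^{3/2}$, or $k=N$ if that comes first. For small $\varepsilon$ we have $k\ge1$. We claim that, for $1\le j\le k$, the point $x_j$ is well defined and
\begin{equation}\label{eq:claim}
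\max_{i\le j}\|x_i-\bar x_i\|=O(\varepsilon^3/\gamma_{j-1}),
\end{equation}
with constants that do not depend on $\Gamma$ once $\Gamma$ is large. For $j=1$ this follows from $g_0-\bar g_0=O(\varepsilon^2)$.

Assume \eqref{eq:claim} for some $j<k$, and put
\[
\eta=\varepsilon^3/\gamma_{j-1},\qquad \tau=\varepsilon^3/\gamma_j^2\le\Gamma^{-2}.
\]
Then $\varepsilon^2=O(\eta)$ and $\eta\le\varepsilon^{3/2}\le\gamma_{j-1}$. For $i\le j$ we have $x_i-x^*=O(\varepsilon)$, and so $g_i=A(x_i-x^*)+O(\varepsilon^2)$. Thus $g_j$, $s_{j-1}$ and $y_{j-1}$ differ by $O(\eta)$ from their barred versions, which have size $O(\gamma_{j-1})$. All inner products of these vectors therefore differ from the barred ones by $O(\varepsilon^3)=O(\tau\gamma_j^2)$.

For large $\Gamma$, the bounds in (i) now show that $\sigma_j$, $D_j$ and $s_{j-1}^Ty_{j-1}$ are nonzero, and that
\[
\pi_j-\bar\pi_j=O(\tau),\qquad D_j-\bar D_j=O(\tau\gamma_{j-1}^2),\qquad u_j-\bar u_j=O(\tau).
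\]
For $v_j$ we use \eqref{eq:ys2}, which gives $v_j=-(\sigma_j+u_jg_j^Ty_{j-1})/s_{j-1}^Ty_{j-1}$. The numerator has error $O(\tau\gamma_j\gamma_{j-1})$, and the denominator has relative error $O(\tau)$. Hence $v_j-\bar v_j=O(\tau\gamma_j/\gamma_{j-1})$. It follows that
\begin{align*}
s_j-\bar s_j&=(u_j-\bar u_j)\bar g_j+u_j(g_j-\bar g_j)+(v_j-\bar v_j)\bar s_{j-1}+v_j(s_{j-1}-\bar s_{j-1})\\
&=O(\tau\gamma_j+\eta)=O(\varepsilon^3/\gamma_j).
\end{align*}
This proves \eqref{eq:claim} for $j+1$. There are at most $N$ induction steps, so a single $\Gamma$ serves for all of them.

\medskip
\noindent(iii) \emph{Conclusion.} By \eqref{eq:claim}, $x_k-\bar x_k=O(\varepsilon^{3/2})$. If $\gamma_k<\Gamma\varepsilon^{3/2}$, then $\bar x_k-x^*=O(\Gamma\varepsilon^{3/2})$. Otherwise $k=N$, and the first inequality in \eqref{eq:cheb} applies to $\bar x_N$. In both cases \eqref{eq:local} follows.

Now let $c>L$ and $j<k$. The points $\bar x_j$ and $\bar x_{j+1}$ are within $O(\gamma_j)$ of $x^*$. The errors in $x_j$, $x_{j+1}$ and $g_j$ are $O(\varepsilon^3/\gamma_j)$, and $f$ differs from its Taylor quadratic by $O(\varepsilon^3)$ at these points. So $f(x_{j+1})-f(x_j)$ and $g_j^Ts_j$ differ from their barred versions by $O(\varepsilon^3)=O(\Gamma^{-2}\gamma_j^2)$. By Theorem \ref{thm:main}(a), the barred step satisfies the asserted inequality with $\frac12$ in place of $\mu$, and $-\bar g_j^T\bar s_j\asymp\gamma_j^2$. Taking $\Gamma$ large enough in terms of $\mu$ finishes the proof.
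\end{proof}

\begin{theorem}\label{thm:local}
Let the hypotheses of Theorem \ref{thm:global} and Assumption \ref{ass} hold, and suppose that $X_j\to x^*$. Then
\[
\limsup_{j\to\infty}\frac{\|X_{j+1}-x^*\|_A}{\|X_j-x^*\|_A}\le2\chi\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^{N-1}.
\]
If $N$ exceeds the number of distinct eigenvalues of $A$, in particular if $N=n+1$, then
\[
\|X_{j+1}-x^*\|=O\bigl(\|X_j-x^*\|^{3/2}\bigr),
\]
and Step 3 is entered only finitely often. The algorithm then eventually evaluates $f$ and $g$ only at the points produced by the unit steps \eqref{eq:method}.
\end{theorem}

\begin{proof}
For large $j$, apply Lemma \ref{lem:local} with $x_0=X_j$. The point $x_k$ of the lemma is computed in Step 1, so $f(X_{j+1})\le f(\hat x)\le f(x_k)$. Both $X_{j+1}$ and $x_k$ tend to $x^*$, and $f(x)-f(x^*)=(\frac12+o(1))\|x-x^*\|_A^2$ as $x\to x^*$. Hence
\[
\|X_{j+1}-x^*\|_A\le(1+o(1))\|x_k-x^*\|_A.
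\]
The first claim follows from \eqref{eq:local} and \eqref{eq:cheb}. If $N$ exceeds the number of distinct eigenvalues, then $z_{N-1}=x^*$, which gives the second claim.

By Theorem \ref{thm:global}, $\alpha$ is eventually constant. If Step 3 is entered after that, its test is passed, and
\[
f(X_j)-f(\hat x)<\tfrac\alpha4\|g(X_j)\|^2\le\tfrac12\bigl(f(X_j)-f(X_{j+1})\bigr)\le\tfrac12\bigl(f(X_j)-f(x^*)\bigr).
\]
For large $j$ this contradicts $f(\hat x)-f(x^*)\le f(x_k)-f(x^*)=O(\|X_j-x^*\|^3)$.
\end{proof}

\begin{remark}
The order $3/2$ needs no nondegeneracy condition on the cycles. On cycles where $\gamma_m/\gamma_0$ stays bounded away from zero, \eqref{eq:claim} gives $x_{m+1}-x^*=O(\varepsilon^2)$.
\end{remark}

\section{Numerical examples}

Both examples are computed in exact arithmetic and can be checked by hand.

In the first, $A=\operatorname{diag}(1,2,3)$, $g_0=(4,4,4)^T$ and $c=4$. The method \eqref{eq:method} gives the following values.
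\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccccccc}
\toprule
$k$&$s_{k-1}^T$&$g_k^T$&$\pi_k$&$u_k$&$v_k$&$r_k^T$ (CG)\\
\midrule
1&$(-1,-1,-1)$&$(3,2,1)$&$5/3$&$-3/5$&$0$&$(2,0,-2)$\\
2&$-\frac35(3,2,1)$&$\frac25(3,-1,-2)$&$32/15$&$-5/9$&$5/27$&$\frac25(1,-2,1)$\\
3&$(-1,0,\frac13)$&$\frac15(1,-2,1)$&$11/5$&$-1/2$&$1/10$&$0$\\
4&$\frac1{15}(-3,3,-1)$&$0$&&&&\\
\bottomrule
\end{tabular}
\end{center}
It terminates after $n+1=4$ steps, and $g_k=\frac12(r_{k-1}+r_k)$ for $k=1,2,3$.

In the second, $A=\operatorname{tridiag}(-1,2,-1)$ is the discrete Laplacian of order $n$, $g_0=e_1$ and $c=4$. The $k$th pivots of $A$ and of $4I-A$ both equal $(k+1)/k$. So \eqref{eq:pivot} gives $t_k=\frac12$, and $\|r_k\|=1/(k+1)$ for $k<n$. From \eqref{eq:ids}, \eqref{eq:uv} and \eqref{eq:ys1} we find, for $2\le k\le n-1$,
\[
u_k=-\frac{k+1}{k+2},\qquad v_k=\frac{k^2-1}{k(k+2)},\qquad
\omega_k=\frac{k^2-1}{k^2+1}\Bigl(\frac{k+2}{k+1}+\frac{k(k-1)}{2k^2+2k+1}\Bigr).
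\]
Thus $\omega_5\approx1.380$, $\omega_{10}\approx1.468$ and $\omega_{20}\approx1.492$. By the twentieth step, the exact $\rho_k^c$ and the estimate \eqref{eq:bbcg3} agree to within one percent.

\section{Conclusion and discussion}

An SMCG method does not need a line search, auxiliary vectors or the optimal value in order to match CG on quadratics. The choice \eqref{eq:rho} achieves this with a lag of one step in every dimension, because it makes the memoryless iteration coincide with full-memory SR1. Termination in $n+1$ steps forces this choice, so the sequence of parameters $\rho_k$ reduces to a single constant. When the spectrum fills an interval and the constant is its upper end, the choice tends to BBCG3 as $k\to\infty$ and then $\kappa\to\infty$.

Two questions remain. First, the analysis assumes exact arithmetic. The constants in Lemma \ref{lem:local} grow with $N$, and we have not run floating-point tests, so the behaviour of long cycles under rounding errors is still to be studied. Second, Theorem \ref{thm:32} derives the factor $3/2$ along the iterates of \eqref{eq:method}. It does not show that the iteration that uses \eqref{eq:bbcg3} from the start attains the rate \eqref{eq:cheb}.

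\begin{thebibliography}{99}\small
\bibitem{AF} A. Ansari-\"Onnestam, A. Forsgren. Finite Newton-step generation via subspace quasi-Newton methods for quadratic problems. arXiv:2407.03072.
\bibitem{Cohen} A. I. Cohen. Rate of convergence of several conjugate gradient algorithms. SIAM J. Numer. Anal. 9 (1972), 248--259.
\bibitem{DK13} Y. H. Dai, C. X. Kou. A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search. SIAM J. Optim. 23 (2013), 296--320.
\bibitem{DK16} Y. H. Dai, C. X. Kou. A Barzilai--Borwein conjugate gradient method. Sci. China Math. 59 (2016), 1511--1524.
\bibitem{Dixon} L. C. W. Dixon. Conjugate gradient algorithms: quadratic termination without linear searches. J. Inst. Math. Appl. 15 (1975), 9--18.
\bibitem{FLSS} A. Frommer, K. Lund, M. Schweitzer, D. B. Szyld. The Radau--Lanczos method for matrix functions. SIAM J. Matrix Anal. Appl. 38 (2017), 710--732.
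\bibitem{GTD} B. Goujaud, A. Taylor, A. Dieuleveut. Quadratic minimization: from conjugate gradient to an adaptive Heavy-ball method with Polyak step-sizes. arXiv:2210.06367.
\bibitem{HZ} W. W. Hager, H. Zhang. A new conjugate gradient method with guaranteed descent and an efficient line search. SIAM J. Optim. 16 (2005), 170--192.
\bibitem{HS} M. R. Hestenes, E. Stiefel. Methods of conjugate gradients for solving linear systems. J. Res. Nat. Bur. Standards 49 (1952), 409--436.
\bibitem{HDL} Y. K. Huang, Y. H. Dai, X. W. Liu. Equipping the Barzilai--Borwein method with the two dimensional quadratic termination property. SIAM J. Optim. 31 (2021), 3068--3096.
\bibitem{LL} H. W. Liu, Z. X. Liu. An efficient Barzilai--Borwein conjugate gradient method for unconstrained optimization. J. Optim. Theory Appl. 180 (2019), 879--906.
\bibitem{LNLS} Z. X. Liu, Y. Ni, H. W. Liu, W. M. Sun. A new subspace minimization conjugate gradient method for unconstrained minimization. arXiv:2303.13345.
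\bibitem{MNT} A. M\'at\'e, P. Nevai, V. Totik. Asymptotics for the ratio of leading coefficients of orthonormal polynomials on the unit circle. Constr. Approx. 1 (1985), 63--69.
\bibitem{Naz77} L. Nazareth. A conjugate direction algorithm without line searches. J. Optim. Theory Appl. 23 (1977), 373--387.
\bibitem{Naz79} L. Nazareth. A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms. SIAM J. Numer. Anal. 16 (1979), 794--800.
\bibitem{NW} J. Nocedal, S. J. Wright. Numerical Optimization, 2nd ed. Springer, 2006.
\bibitem{Polyak} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. 4(5) (1964), 1--17.
\bibitem{Rak} E. A. Rakhmanov. On the asymptotics of the ratio of orthogonal polynomials II. Math. USSR Sb. 46 (1983), 105--117.
\bibitem{SP} D. Scieur, F. Pedregosa. Universal average-case optimality of Polyak momentum. Proc. ICML, 2020.
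\bibitem{WBLY} F. Wei, C. Bao, Y. Liu, G. Yang. Convergence analysis for restarted Anderson mixing and beyond. arXiv:2307.02062.
\bibitem{XLSY} Y. Xie, J. P. Liu, C. Sun, Y. X. Yuan. New gradient methods with 3-dimensional quadratic termination. arXiv:2602.13141.
\bibitem{YLZC} H. Ye, D. Lin, Z. Zhang, X. Chang. Explicit superlinear convergence rates of the SR1 algorithm. arXiv:2105.07162.
\bibitem{YS} Y. X. Yuan, J. Stoer. A subspace study on conjugate gradient algorithms. Z. Angew. Math. Mech. 75 (1995), 69--77.
\end{thebibliography}

\end{document}
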